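# Completeness and Locality of Cooperative Mediation in Binary DisCSPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Partial Overlay (APO) solves Distributed Constraint Satisfaction Problems (DisCSPs) by letting mediators centralize parts of the problem. The completeness proof of its corrected version, CompAPO, assumes ordered channels, gives priority to the largest subproblem, and guarantees nothing short of full centralization. We obtain stronger theorems for two modified algorithms, assuming binary constraints, one variable per agent, and reliable channels that may reorder messages.

The first algorithm, SerAPO, is complete under every mediator priority rule, including the inverse rule whose status was left open. With $n$ agents it holds at most $n(n-1)/2$ sessions, and quadratically many are unavoidable under APO's rule for growing subproblems. The second, MergeAPO, is complete with at most $n-1$ sessions and $O(n^2+m\log n)$ messages, where $m$ is the number of constraints. If domains have at most $d$ values and the nearest solution is $k\ge1$ changes from the initial assignment, MergeAPO finds a nearest solution, and its sessions involve at most $9\sum_{j<k}(d-1)^j$ agents. This bound does not depend on $n$, on the degrees, or on message delays. No algorithm can improve the worst-case number of involved agents by more than an absolute constant factor. An optimization version is also proved correct.

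## 1. Introduction

Most complete DisCSP algorithms, such as Asynchronous Backtracking (Yokoo, Durfee, Ishida, & Kuwabara, 1998), search by exchanging assignments and their refutations. Cooperative mediation instead lets an agent in conflict collect a nearby subproblem and solve it centrally. Its purpose is to centralize only the part of the problem that needs attention. The APO algorithm (Mailler & Lesser, 2006) and its optimization version OptAPO (Mailler & Lesser, 2004) are built on this idea.

Grinshpoun and Meisels (2008) showed that APO can loop forever. Their main theorem states that a repaired algorithm, CompAPO, is sound and complete. That theorem has three limitations.

- It relies on ordered channels and on giving priority to the largest subproblem. The authors leave open whether IAPO (Benisch & Sadeh, 2006), which prefers the smallest subproblem, can be made correct.
- It states no bound on the length of a run. Their Lemma 7 implies $O(n^3)$ sessions, and the survey of Fioretto, Pontelli, and Yeoh (2018) lists $O(d^n)$ messages for OptAPO.
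- Its termination argument ends with one mediator holding the entire problem. It does not show that centralization stays partial, even when the initial assignment is almost a solution.

We remove these limitations for binary constraints, with one variable per agent and reliable channels. SerAPO keeps APO's overlapping subproblems and changes the way agents are locked. It is complete for every priority rule and every order of message delivery (Theorem 1), and so yields a correct version of IAPO. Its $O(n^2)$ bound on sessions is tight (Proposition 1).

MergeAPO also changes the way subproblems grow. Let $k\ge1$ be the distance from the initial assignment to the nearest solution, let $\Delta$ be the maximum degree, and put

$$T(k)=1+(d-1)+\dots+(d-1)^{k-1},\qquad N=\min\{n,\,9T(k)\}.$$

Our main result, Theorem 3, gives the guarantees in the last column below. Message counts exclude initialization and the broadcast of a failure. The entries that mention $k$ or $N$ concern solvable problems.

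| | CompAPO | SerAPO | MergeAPO |
|---|---|---|---|
| Ordered channels assumed | yes | no | no |
| Priority rule | largest first | any | none needed |
| Sessions | $O(n^3)$ | $n(n-1)/2$ | $n-1$, and $N-1$ |
| Messages | finite | $O(n^4)$ | $O(n^2+m\log n)$, and $O(N+k^2\Delta\log 2k)$ |
| Agents in sessions | $n$ | $n$ | $N$, and $3k$ if $d=2$ |
| Final solution | any | any | nearest |

The agents need not know $k$. Theorem 5 shows that every algorithm, even a randomized one, involves $\Omega(N)$ agents in the worst case.

Outside the APO family, a polynomial number of messages is not new. Collecting the whole problem at one agent achieves it, as does DPOP (Petcu & Faltings, 2005). PC-DPOP controls centralization through the width of the graph (Petcu, Faltings, & Mailler, 2007), and solutions of minimum change can be found by distributed optimization (Petcu & Faltings, 2007). These methods start by involving all agents.

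Costs that depend only on the size of the damage were introduced by Kutten and Peleg (1999), who use auxiliary data stored before the faults occur. Melnyk, Suomela, and Villani (2022) compare the number of nodes that a repair changes with the number that must be explored, for a single hole in a graph of bounded degree. Our lower bound uses a hidden repair of the kind they study.

The components of our algorithms are known. Merging conflicting agents into coalitions is due to Hirayama and Toyoda (1995), and merging optimally solved groups when their plans collide is the independence detection of Standley (2010). The merging protocol follows Gallager, Humblet, and Spira (1983), with union by rank (Tarjan & van Leeuwen, 1984). The locks are ordered (Havender, 1968) and two-phase (Eswaran, Gray, Lorie, & Traiger, 1976).

Sequentially, a solution at distance $k$ can be found by a bounded search tree (Dantsin et al., 2002). The difficulty here is that no agent controls the search. Many mediators work at once, their plans are repeatedly discarded, and message delays decide which conflict is handled next. The main new step is a tight bound on the agents drawn in under *every* order of merges (Lemmas 6 and 7).

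Sections 2 and 3 describe the model and APO. Section 4 gives two scenarios in which APO's growth rule is costly. The new algorithms are presented in section 5 and analyzed in section 6. Section 7 treats optimization, section 8 proves the lower bound, and section 9 concludes.

## 2. Distributed Constraint Satisfaction

A DisCSP $P$ has $n$ agents with distinct, totally ordered names. Each agent holds one variable, whose domain has at most $d\ge2$ values. The constraints are binary and form the $m$ edges of a connected graph of maximum degree $\Delta$. An edge whose constraint is violated is a *conflict*. For a set $S$ of agents, $P[S]$ is the subproblem formed by $S$ and the constraints inside it.

Every agent has an arbitrary initial value, which we call $0$. The *weight* $|s|$ of an assignment $s$ is its number of nonzero values. When $P$ is solvable, we fix a solution $s^*$ of minimum weight and let $k=|s^*|$. A solution of weight $k$ is called *nearest*. We make the following assumptions.

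- An agent knows its own domain and constraints, and can send a message to any agent whose name it has learned.
- Every message is delivered once, after a finite delay. Messages may overtake each other.
- At initialization, neighbors exchange their initial values and lists of neighbors, and note the initial conflicts. An agent postpones other messages until it has done so. These $2m$ messages are not counted.

A *stable state* is one in which no message is in transit and no agent can take a step. As in APO, a run ends in a stable state, or when a mediator finds an unsolvable subproblem and broadcasts that there is no solution. In the latter case costs are counted up to the first such session. An algorithm is *sound* if every stable state is a solution and every report of failure is true. A sound algorithm is *complete* if every run ends.

As in APO, a message may carry a subproblem. All our messages have size polynomial in the size of $P$.

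## 3. Asynchronous Partial Overlay

APO maintains symmetric *links* between agents. Initially the links are the edges of the constraint graph. The *good_list* $L_i$ of agent $i$ is the connected component of $i$ in the constraint graph restricted to $i$ and the agents linked to it. Its *boundary* $\partial L_i$ consists of the agents outside $L_i$ that have a neighbor in $L_i$. No agent of $\partial L_i$ is linked to $i$, since it would then belong to $L_i$.

A session that runs alone, with accurate information, has the following effect.

**Definition 1** *An APO step is performed by an agent $i$ that has a conflict. If $P[L_i]$ is unsolvable, $i$ reports failure. Otherwise the agents of $L_i$ adopt some solution of $P[L_i]$, and $i$ is linked to every agent of $\partial L_i$ that is now in conflict with an agent of $L_i$.*

APO chooses a solution with the fewest external conflicts, and gives agent $i$ the priority $|L_i|$. IAPO reverses this priority. Definition 1 leaves both choices free.

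## 4. Two Costly Scenarios

Both scenarios use APO steps performed one at a time, so their cost is not caused by concurrency.

### 4.1 An Odd Cycle

**Proposition 1** *Consider 2-coloring a cycle of odd length $n\ge5$, starting with one conflict. Every sequence of APO steps that reports failure has at least $(n-3)^2/72-3n/2$ steps.*

**Proof:**

Until the last step, the mediator's list is a proper arc that contains the conflict. The step colors this arc properly. The number of conflicts on an odd cycle is odd, so exactly one of the two edges leaving the arc is now violated. Thus there is always one conflict, and each step but the last creates one link.

The last mediator $z$ holds the whole cycle, so it has $n-3$ new links. Let $J$ be the set of agents $j\ne z$ that perform a step while $z\in L_j\cup\partial L_j$. At most $|J|$ links of $z$ are created by other mediators.

Every step of $z$ needs the conflict to lie on an edge of $z$. It lies there initially, or the preceding step put it there. Only members of $J$ can put it there. Each does so at most once per edge, because afterwards that edge lies inside its list. Hence $z$ has at most $2|J|$ steps before its last one, and $n-3\le3|J|$.

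If $j\in J$ is at distance $t$ from $z$, then $L_j$ eventually contains at least $t-1$ other agents. So $j$ has at least $t-3$ new links. At most two agents lie at each distance from $z$, so the distances of the members of $J$ sum to at least $|J|^2/4$. A link has two ends, and therefore at least $(|J|^2/4-3|J|)/2$ links are created. Now use $(n-3)/3\le|J|\le n$. □

### 4.2 A Nearly Solved Path

Consider 2-coloring a path $x_1,\dots,x_n$ with $n\ge6$, whose only conflict is $x_3x_4$. Here $k=3$.

Suppose the conflict is $x_jx_{j+1}$ with $j\ge3$, and the mediator's list is $x_a,\dots,x_b$ with $a\ge2$. Flipping $x_a,\dots,x_j$ creates one external conflict. Flipping $x_{j+1},\dots,x_b$ creates at most one, so the rule of fewest external conflicts permits it. If this second option is always taken, the conflict moves right, $x_1$ gains no link, and the supposition persists. The run changes $n-3$ values where three would suffice.

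The two scenarios expose different weaknesses. In the first, each mediator rediscovers what others have already learned. In the second, mediators ignore how far they have moved from the initial assignment. MergeAPO addresses both.

## 5. Serializing and Merging Sessions

### 5.1 Ordered Locking

Each agent has a lock, a queue of requests for it, and some *protected data*. A *task* is a process hosted by an agent, and an agent may host several tasks.

To lock a set of agents, a task requests their locks one at a time in increasing order of names, waiting for each grant. It then works on their protected data and releases all the locks before requesting any others. We call this a *transaction*. Only the holder of a lock changes the corresponding data. An agent applies all these changes before it grants the lock again.

**Lemma 1** *Transactions have the same effect as if each were executed atomically when it obtains its last lock. In a stable state, no task is waiting for a lock.*

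**Proof:**

Two transactions that share an agent hold its lock during disjoint intervals. Each interval contains the moment at which its transaction obtains its last lock. Hence a transaction sees, at each of its agents, exactly the changes of the transactions with earlier moments.

Suppose that tasks are waiting in a stable state, and take the awaited lock with the greatest name. Its holder is not waiting, since it could only be waiting for a greater one. So the holder can take a step, or one of its exchanges is in transit. This contradicts stability. □

From now on, sessions are ordered as in Lemma 1.

### 5.2 Arbitrary Priorities: SerAPO

The protected data of an agent are its value, copies of its neighbors' values, and its links, together with the neighbor lists of the linked agents. From these, agent $i$ can compute $L_i$ and $\partial L_i$.

Priorities come from any totally ordered set, with ties broken by names. The rule that computes them is arbitrary, and they may rise or fall. SerAPO omits APO's shortcut of changing one value without a session.

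**Algorithm 1** SerAPO at agent $i$.

```
after initialization, and after applying the result of any session do
1: compute a priority p_i
2: send (notice, p_i, whether i has a conflict, serial number)
   to all linked agents

when received a notice from j do
1: keep the notice from j with the highest serial number

whenever i has a conflict, hosts no task, and keeps no notice from a
conflicted agent of higher priority, start the task
1: L ← L_i
2: lock L and its boundary
3: if i still has a conflict and L_i = L do
4:     perform an APO step                          (a session)
5: release the locks, sending all changes with the releases
```

The grants supply the mediator with the domains, constraints and current values that it needs. The mediator applies its own release before it starts another task. Taking $p_i=-|L_i|$ gives the IAPO rule.

### 5.3 Merging Subproblems: MergeAPO

MergeAPO partitions the agents into *groups*, which are initially singletons. A group with at least two members is called *large*. A session replaces two groups by their union.

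**Definition 2** *An assignment $s$ to a set $S$ is closed if, for every edge $uv$ with $u\in S$ and $v\notin S$, the value $s(u)$ is compatible with the value $0$ of $v$. The plan $\sigma(S)$ of a group $S$ is a minimum-weight solution of $P[S]$, chosen to be closed if some minimum-weight solution is closed.*

Other ties are broken arbitrarily. The plan of a singleton is $0$. Plans are kept apart from the agents' actual values, and are announced only when they are closed.

Each group is a tree of parent pointers. Its root, the *head*, stores a rank and a record. The record holds the members' domains and constraints, their neighbors' initial values, and the plan. It also holds the last value published for each member (initially $0$), and whether a nonzero value was ever published for it. Pointers, ranks and records are the protected data.

Singletons have rank $0$. In a session, the head of lower rank sends its record to the other head and takes it as its parent. If the ranks are equal, either head may remain, and its rank grows by one. The remaining head is the mediator and computes the new plan.

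**Algorithm 2** MergeAPO.

```
after initialization at agent u do
1: for each initial conflict uv with u < v do start resolve(u, v)

task resolve(u, v)
 1: x ← u;  y ← v
 2: while x ≠ y do
 3:     lock x and y
 4:     if x or y has a parent do
 5:         release; replace each of x, y that has a parent by that parent
 6:     else if one of the two groups is a singleton
                and the two plans satisfy uv do
 7:         release; stop                           (uv is dismissed)
 8:     else
 9:         merge the groups into S, with head z    (a session)
10:         if P[S] is unsolvable do broadcast no solution; stop
11:         if σ(S) is not closed do
12:             choose a new edge uv with u ∈ S and v ∉ S,
                on which σ(S)(u) conflicts with 0
13:             release; x ← z; y ← v
14:         else publish(S); release; stop

procedure publish(S), at the head of S
1: for each u ∈ S whose planned value differs from its last published one do
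2:     send (accept!, σ(S)(u), size of S) to u, and record the value
3:     if this is the first nonzero value published for u do
4:         for each edge uv with v ∉ S do start resolve(u, v)

when received (accept!, b, size) do
1: if size exceeds that of every earlier accept! do adopt the value b
```

Throughout a task, $x$ lies in the group of $u$ and $y$ in the group of $v$. In line 6, if one group is large, its head can test the constraint. If both are singletons, the task was started for an initial conflict, and the answer is already known. Consequently, an agent that joins no session never reads its constraints after initialization.

## 6. Soundness and Completeness

In both algorithms a failure is reported only for an unsolvable subproblem, so such a report is always true. It remains to examine stable states and to bound the runs.

### 6.1 The SerAPO Algorithm

**Lemma 2** *Every sequence of APO steps has length at most $n(n-1)/2$.*

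**Proof:**

Let $\tau$ be the size of a minimum vertex cover of the current conflicts. Let $\Phi$ be $\tau$ plus the number of unlinked pairs of agents. Initially $\tau\le m$ and there are $m$ links, so $\Phi\le n(n-1)/2$.

Consider a successful step of $i$ that creates $t$ links, and a minimum cover before that step. The cover meets $L_i$, because both ends of a conflict of $i$ lie in $L_i$. Remove its members in $L_i$ and add the $t$ newly linked agents. Conflicts that avoid $L_i$ are unchanged and still covered. Every other conflict after the step has a newly linked end.

So $\tau$ grows by at most $t-1$, and $\Phi$ decreases. Every step, including a failing one, starts with $\Phi\ge\tau\ge1$. □

**Theorem 1** *For every priority rule and every choice of solutions to the subproblems, SerAPO is sound and complete. It holds at most $n(n-1)/2$ sessions and sends $O(n^4)$ messages.*

**Proof:**

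A step of $i$ reads and changes data only in $L_i\cup\partial L_i$, and all these agents are locked. By Lemma 1, the sessions form a sequence of APO steps, and the copies of values that they read are exact. Lemma 2 bounds their number.

If a task of $i$ fails the test in line 3, then the result of some session reached $i$ while that task was running. The tasks of $i$ do not overlap in time, so each session accounts for at most one such task per agent. Hence there are $O(n^3)$ tasks, each using $O(n)$ messages. Initialization and each session cause at most $n^2$ notices. The total is $O(n^4)$, and every run ends.

In a stable state no task is running, by Lemma 1, and all copies of values are exact. Links are permanent, so every notice that an agent keeps is the sender's latest, and is accurate. If any agent had a conflict, the one of highest priority among them would start a task. Thus there is no conflict. □

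### 6.2 The MergeAPO Algorithm

**Theorem 2** *In a stable state of MergeAPO, every agent holds its planned value, and these values form a nearest solution.*

**Proof:**

By Lemma 1, all tasks have stopped. So every edge that a task took up was dismissed, or now lies inside a group.

First, every final large group $S$ has a closed plan. Otherwise, the task that formed $S$ chose an edge $uv$ in line 12, and this edge was later dismissed. At that moment the group of $u$ was $S$, so $v$ was a singleton with plan $0$. These plans violate $uv$, a contradiction.

Hence $S$ was published. The groups containing an agent increase in size, so the agent retains the last value published for it. This is its planned value.

The plans satisfy all edges inside groups. Consider an edge $uv$ between two final groups.

**Case 1:** Both ends are singletons. If $uv$ were a conflict, an initial task would have taken it up and could not have dismissed it.

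**Case 2:** One end lies in a large group and the other has value $0$. The edge is satisfied, because the plan of the large group is closed.

**Case 3:** Both ends have nonzero values. Say that the first nonzero value of $u$ was published after that of $v$. A task for $uv$ was then started while both ends were in large groups. It could not dismiss the edge, so this case does not occur.

These cases are exhaustive, since a singleton has value $0$. The values therefore form a solution. Finally, $s^*$ restricts to a solution of each group, so the plans have total weight at most $k$. □

Call a session between two singletons a *seed*, and let $w$ be the number of seeds so far.

**Lemma 3** *The following hold at all times.*

1. *A session that includes a singleton is held on an edge that the two plans violate.*
2. *We have $w\le n/2$. If $P$ is solvable, then $w\le k$ and the plans have total weight at most $k$.*
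3. *At most $w$ sessions have joined two large groups, and at most $2w$ groups have been published.*
4. *If $w\ge1$, all ranks are at most $\log_2 2w$.*

**Proof:**

Part 1 is the test in line 6. It implies that the seeds are disjoint initial conflicts, and $s^*$ is nonzero on an end of each. Restricting $s^*$ to the groups bounds the weight of the plans. This gives part 2.

If $c$ sessions have joined two large groups, then $w-c$ large groups remain. A published group is closed, so by part 1 it cannot merge with a singleton. It therefore still exists, or it was one side of those $c$ sessions. The number of published groups is at most $(w-c)+2c\le2w$.

For part 4, induction shows that a group of rank $r\ge1$ contains at least $2^{r-1}$ seeds. □

**Lemma 4** *MergeAPO holds at most $n-1$ sessions and sends $O(n^2+m\log n)$ messages. If $P$ is solvable, $k\ge1$, and $U$ agents take part in sessions, then it holds fewer than $U$ sessions and sends $O(U+k^2\Delta\log 2k)$ messages.*

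**Proof:**

Each session reduces the number of groups by one, which gives both bounds on sessions.

*Tasks.* At most $m$ tasks are started initially. Each agent triggers line 4 of **publish** at most once, which adds at most $2m$. For solvable $P$, there are at most $k\Delta$ initial conflicts. Also, at most $2w\le2k$ plans are published, each of weight at most $k$. So the number $t$ of tasks is at most $3m$, and at most $3k^2\Delta$ for solvable $P$.

*Published values.* There are at most $2wn\le n^2$ **accept!** messages. Each carries a nonzero value or cancels the preceding nonzero value of its recipient. For solvable $P$ there are therefore at most $4k^2$.

*Iterations.* Apart from publishing, an iteration of **resolve** uses $O(1)$ messages. It holds a session, dismisses an edge, or moves $x$ or $y$ to a parent. Ranks increase strictly along parent pointers. Let $h$ be the largest rank.

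During a whole task, $x$ moves only to ancestors, so it moves at most $h$ times. The pointer $y$ moves at most $h$ times for each edge taken up. Consider an edge that is neither the first nor the last of its task. Its end $u$ is in a large group, and its handling ends in a session. If $y$ moved, then $v$ is also in a large group. By Lemma 3, at most $w$ such edges see a move of $y$, over all tasks.

Hence the number of iterations exceeds the number of sessions by at most $(3h+1)t+hw$. Parts 2 and 4 of Lemma 3 now give both bounds. □

### 6.3 Bounding the Centralization

In this subsection $P$ is solvable and $k\ge1$. The proofs use only Definition 2 and parts 1 and 2 of Lemma 3. They apply to any order of the sessions.

**Lemma 5** *If a large group $S$ merges with a singleton, then $|\sigma(S)|\le k-1$.*

**Proof:**

Suppose that $|\sigma(S)|=k$. The restriction of $s^*$ to $S$ must then have weight $k$. So it is a minimum-weight solution of $P[S]$, and $s^*$ is zero outside $S$. This restriction is closed, and therefore so is $\sigma(S)$. That contradicts part 1 of Lemma 3. □

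The next proof describes almost every absorbed agent by a starting agent and a short word of values. The word is read in an order taken from the run itself, which makes the count independent of the schedule.

**Lemma 6** *If $d\ge3$, at most $9T(k)$ agents take part in sessions.*

**Proof:**

Put $q=d-1$ and $T(0)=0$. Fix any finite part of a run.

*The starting agents.* Maintain a maximal matching among the initial conflicts that lie inside groups, extending it greedily after every session. Let $e_1,\dots,e_\mu$ be its edges in order of insertion. Let $R_i$ be the set of ends of $e_1,\dots,e_i$, and let $R=R_\mu$. Since $s^*$ is nonzero on an end of each $e_i$, we have $\mu\le k$.

Every seed enters the matching. So a participant $v\notin R$ first took part by merging with a large group $S$. Let $s=\sigma(S)$, and let $R'$ be the set of agents matched just before that session.

For $a\in S$ and a neighbor $b$ of $a$, write $a\to b$ if $s(a)$ conflicts with the value $0$ of $b$. By Lemma 3, $u\to v$ for some $u\in S$. If $a\to b$ and $b\in S$, then $s(b)\ne0$.

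*The agent $u$ is reachable from a matched agent.* Let $Z$ consist of $R'\cap S$ and all agents of $S$ reachable from it by arrows within $S$. Change $s$ to $0$ on $S\setminus Z$. The result is still a solution of $P[S]$:

- Edges inside $Z$ are unchanged.
- Edges from $Z$ to $S\setminus Z$ are satisfied, because they carry no arrow out of $Z$.
- Edges inside $S\setminus Z$ have two unmatched ends, so they are not initial conflicts.

By the minimality of $s$, it was already zero on $S\setminus Z$.

Suppose that $u\notin Z$. Then $s(u)=0$, and $uv$ is an initial conflict with two unmatched ends. The session must then extend the matching. All edges that become internal in this session contain $v$, so $v\in R$, a contradiction. Thus $u\in Z$.

*A short repair.* Take a path of arrows within $S$ from $R'\cap S$ to $u$. Let $r$ be its last agent in $R'$, and let $e_i$ be the matching edge of $r$. Then $R_i\subseteq R'$ and $e_i\subseteq S$. Let $W$ be the set of agents reachable from $r$ by paths of arrows whose later agents all lie in $S\setminus R_i$, with $r$ itself excluded. Then $u\in W\cup\{r\}$, and $s$ is nonzero on $W$.

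Just before the session, each of $e_1,\dots,e_i$ lies inside a group. The plans are thus nonzero on at least $i$ agents of $R_i$. Their total weight is at most $k$, so $|W|\le k-i$. Moreover, $s$ is nonzero on an end of $e_i$, and Lemma 5 gives $|W|\le|s|-1\le k-2$. Hence

$$|W|\le k-\max\{i,2\}.\tag{1}$$

*Decoding.* The groups that contain $r$ during the run form a chain. Fix a linear order $\prec_r$ of all agents in which each of these groups is an initial segment. This order depends on $r$ and on the run, but not on $v$.

Given a value for $r$ and a word over $\{1,\dots,q\}$, perform the following procedure. Assign the given value to $r$. At any stage, a *candidate* is an unassigned agent outside $R_i$ whose value $0$ conflicts with an assigned neighbor. For each letter $j$ in turn, give the $\prec_r$-first candidate its $j$th nonzero value. When the word is exhausted, output the $\prec_r$-first candidate. If an instruction cannot be carried out, output nothing.

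Start with the value $s(r)$, and choose the letters so that the assigned values agree with $s$. Every candidate in $S$ belongs to $W$, and there is such a candidate until all of $W$ is assigned. Since $S$ is an initial segment of $\prec_r$, the first $|W|$ letters assign exactly $W$.

Now no candidate lies in $S$. The agent $v$ is a candidate, because $u$ is assigned. It is also the $\prec_r$-first agent outside $S$, because $S\cup\{v\}$ is the next group containing $r$. The procedure therefore outputs $v$.

*Counting.* There are $T(\ell+1)$ words of length at most $\ell$. By (1), each end of $e_i$ accounts for at most $d\,T(k-\max\{i,2\}+1)$ participants outside $R$. The total number of participants is at most

$$2k+2d\Big(T(k-1)+\sum_{j=1}^{k-1}T(j)\Big)=2k+2(q+1)\Big(\frac{T(k)-1}{q}+\frac{T(k)-k}{q-1}\Big).$$

For $q\ge2$, this is at most $2k+3(T(k)-1)+6(T(k)-k)\le9T(k)$. □

For two-valued domains this count would be quadratic in $k$. A linear bound follows from an exchange argument, in the spirit of Nemhauser and Trotter (1975), combined with the propagation of Even, Itai, and Shamir (1976). We use Hall's theorem: a finite family of sets has distinct representatives if every $j$ of the sets together contain at least $j$ elements.

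**Lemma 7** *If $d=2$, at most $3k$ agents take part in sessions.*

**Proof:**

Call the values $0$ and $1$, and let $C$ be the set of the $k$ agents on which $s^*$ is $1$. We show by induction that every large group $S$ has a map $f:S\setminus C\to S\cap C$ with two properties:

- Every agent has at most two preimages.
- For every $y\in S\setminus C$, no solution of $P[S]$ is zero on both $y$ and $f(y)$.

It follows that $|S|\le3|S\cap C|$, and summing over the groups proves the lemma.

**Case 1:** The session is a seed. Its edge is an initial conflict, so one end lies in $C$. Map the other end to it, unless both lie in $C$.

**Case 2:** The session joins two large groups, or adds a singleton of $C$ to a large group. Keep the existing maps.

**Case 3:** A singleton $v\notin C$ joins a large group $S$ with plan $s$, through an edge $uv$. The assignments $s$ and $s^*$ differ within $S$ exactly on $A\cup B$, where

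$$A=\{c\in S\cap C: s(c)=0\},\qquad B=\{y\in S\setminus C: s(y)=1\}.$$

The value $s(u)$ conflicts with $0=s^*(v)$, so $u\in A\cup B$.

For $y\in B$, let $K(y)$ be the smallest subset of $S$ that contains $y$ and obeys the following rule: if $a\in K(y)$, $b\in S$, and $s^*(a)$ conflicts with $s(b)$, then $b\in K(y)$. Since $s^*$ is a solution, $K(y)\subseteq A\cup B$. Since there are only two values, every solution of $P[S]$ that is zero on $y$ agrees with $s^*$ on all of $K(y)$.

For $X\subseteq B$, replace $s$ by $s^*$ on $K(X)=\bigcup_{y\in X}K(y)$. The rule ensures that the result is a solution of $P[S]$. Its weight is at most $|s|-|X|+|A\cap K(X)|$. The minimality of $s$ gives $|A\cap K(X)|\ge|X|$. By Hall's theorem there is an injection $g:B\to A$ with $g(y)\in K(y)$. No solution of $P[S]$ is zero on both $y$ and $g(y)$.

Define the new map as follows. Use $g$ on $B$. On the rest of $S\setminus C$ keep $f$. There $s(y)=0$, so $s(f(y))=1$ and $f(y)\notin A$. Finally, map $v$ to $u$ if $u\in A$, and to $g(u)$ if $u\in B$.

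A solution of $P[S\cup\{v\}]$ that is zero on $v$ must agree with $s^*$ on $u$. It therefore gives the value $1$ to the image of $v$. Each agent of $A$ has at most one preimage in $B$, and possibly $v$. Other agents gain no preimage. Both properties hold. □

**Theorem 3** *On binary DisCSPs, under every order of message delivery, MergeAPO is sound and complete. It holds at most $n-1$ sessions and sends $O(n^2+m\log n)$ messages. If the nearest solution is at distance $k\ge1$ from the initial assignment, and $N=\min\{n,9T(k)\}$, then:*

1. *the run ends in a nearest solution;*
2. *at most $N$ agents take part in sessions, and at most $3k$ if $d=2$;*
3. *fewer than $N$ sessions are held, and $O(N+k^2\Delta\log 2k)$ messages are sent.*

**Proof:**

By Lemma 4 every run ends. It ends with a true report of failure or, by Theorem 2, in a nearest solution. Part 2 follows from Lemmas 6 and 7, since $T(k)=k$ for $d=2$. Part 3 follows from part 2 and Lemma 4. □

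On a solvable problem, the work of a mediator is also bounded in terms of $k$. Start from the zero assignment, pick a violated constraint of $P[S]$, and branch on giving a nonzero value to one of its zero ends. Every minimum-weight solution appears in this tree at depth $|\sigma(S)|$. A breadth-first search thus finds the plan after examining at most $\sum_{j\le k}(2d-2)^j$ assignments.

## 7. An Optimizing MergeAPO

Suppose that each edge has a nonnegative cost function, and that the sum of the costs is to be minimized. Let a conflict be an edge of positive cost. Let $\sigma(S)$ minimize first the cost inside $S$ and then the weight, again preferring a closed assignment among the minimizers. Algorithm 2 is unchanged, except that line 10 never applies.

**Theorem 4** *For nonnegative binary costs, MergeAPO reaches a stable state after at most $n-1$ sessions and $O(n^2+m\log n)$ messages. The final assignment has minimum cost, and has minimum weight among the assignments of minimum cost.*

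**Proof:**

The bounds in terms of $n$ and $m$ in Lemmas 3 and 4 do not use the satisfaction of edges inside groups, so they still hold. The proof of Theorem 2 shows that the agents hold their planned values, and that every edge between final groups has cost zero.

The final cost is therefore the sum of the optimal costs of the groups. Costs are nonnegative, so no assignment is cheaper. Any assignment of the same cost must be optimal on every group, and then its weight on each group is at least that of the plan. □

The bounds in terms of $k$ are not claimed for optimization.

## 8. A Matching Lower Bound

To compare MergeAPO with arbitrary algorithms, call an agent *involved* if, after initialization, it reads the table of one of its constraints or changes its value. Sending a table to another agent counts as reading it. In MergeAPO, only the participants of sessions are involved.

Call an algorithm *conflict-driven* if an agent without an initial conflict does nothing after initialization until it receives a message. MergeAPO is conflict-driven.

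**Theorem 5** *Let $d\ge2$, $k\ge1$ and $n\ge3$. Consider any algorithm, possibly randomized, that solves every solvable binary DisCSP with probability one. There is a problem with $n$ agents, domains of size at most $d$, degrees at most $d$, and a solution of weight at most $k$, on which the expected number of involved agents is at least*

$$\min\{T(k)/4,\ n/6\}$$

*under some schedule. If the algorithm is conflict-driven, its expected number of messages is at least this quantity minus two.*

**Proof:**

In both cases below, an *anchor* with domain $\{0\}$ forbids the value $0$ at a *root* agent. This is the only initial conflict. Any agents left over form a path attached to an agent of degree one with domain $\{0,1\}$. Their constraints forbid only the pair $(1,1)$.

**Case 1:** $d=2$. Take a path of $\min\{k,n-1\}$ agents starting at the root, in which the value $1$ forbids $0$ at the next agent. All of them must change their values.

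**Case 2:** $d\ge3$. Put $q=d-1$ and $Q=\min\{q^{k-1},\lfloor n/3\rfloor\}$. Prune the complete $q$-ary tree with $k$ levels to $Q$ leaves, and contract the nodes that have one child. The resulting tree has at most $2Q-1$ nodes, and its top node is the root agent.

An internal node has the value $0$ and one further value for each child. The value belonging to a child forbids $0$ at that child. Each leaf has domain $\{0,1\}$ and a private neighbor, its *guard*, with the same domain. Their constraint forbids the value $1$ at the leaf altogether. The exception is one *special* leaf, where it forbids only the pair $(1,1)$. With the anchor, this uses at most $3Q\le n$ agents.

Changing the path from the root to the special leaf gives a solution of weight at most $k$. Conversely, in any solution the nonzero values lead from the root to a leaf with value $1$. So every solution changes the special leaf.

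Fix the random choices, and fix a fair schedule that executes pending events in order of creation. Consider the reference problem with no special leaf. Initialization is the same for it and for all $Q$ problems. The run with special leaf $\ell$ agrees with the reference run until $\ell$ or its guard becomes involved, and this must eventually happen.

Order the $Q$ pairs of a leaf and its guard by their first involvement in the reference run. If the special leaf is in the $j$th pair, at least $j$ agents become involved. The average over the special leaves is at least $(Q+1)/2$. Averaging also over the random choices, some special leaf has an expectation at least this large. Since $q^{k-1}\ge T(k)/2$ and $\lfloor n/3\rfloor+1\ge n/3$, the bound follows.

In a conflict-driven algorithm, every involved agent other than the anchor and the root has received a message. □

Theorems 3 and 5 determine the worst-case number of involved agents. It is $\Theta(\min\{n,T(k)\})$, with constants independent of $n$, $k$ and $d$.

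They also determine the number of messages in the following range. Fix $d\ge3$ and a degree bound $\Delta\ge d$, let $k$ grow, and suppose that $n\ge T(k)$. Then $k^2\Delta\log 2k=O(T(k))$. The $O((d-1)^k)$ messages of MergeAPO are thus optimal among conflict-driven algorithms, up to a constant factor.

## 9. Conclusions

For binary problems, the completeness of cooperative mediation needs neither ordered channels nor a preference for large subproblems. SerAPO is complete under any priority rule, including that of IAPO, and its quadratic bound on sessions is tight for APO's growth rule.

MergeAPO adds a guarantee that centralization is partial. On a solvable problem it finds a nearest solution, and the number of involved agents is bounded in terms of the distance to that solution and the domain size alone. The bound holds under every schedule, and is optimal in the worst case up to a constant factor.

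These results concern modified algorithms, rather than the published code of CompAPO. On unsolvable problems, or when $k$ is large, a mediator may still collect the whole problem and perform an exponential search. We have not evaluated the algorithms experimentally, and the extension of the locality bound to constraints of higher arity remains open.
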